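# Mathematical Programs with Equilibrium Constraints: The complexity of the cone-continuity property for polynomial data, weaker constraint qualifications and algorithmic consequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

For mathematical programs with equilibrium constraints (MPECs), the cone-continuity property MPEC-CCP is the weakest constraint qualification (CQ) under which the sequential condition MPEC-AKKT implies M-stationarity. We determine the complexity of deciding it at a given point when the constraints are polynomials with integer coefficients. If the constraint functions are affine except for a fixed positive number of quadratic ones, the problem is $\Pi_2^p$-complete. With one cubic function, or with arbitrarily many quadratic ones, it is equivalent to deciding sentences "for all real $\xi$ there is a Boolean $b$ such that $\Phi(\xi,b)$", where $\Phi$ is a Boolean combination of expanded polynomial inequalities. Higher degrees make it no harder. The lower bounds also apply to weaker conditions. Every CQ for M-stationarity that is implied by MPEC-CCP is $\Pi_2^p$-hard. Every condition that is implied by MPEC-CCP and can replace it in the convergence theorem for the Kanzow–Schwartz relaxation is at least as hard as the sentences above. The main tool is a construction that expresses covering problems for complementary cones as instances of MPEC-CCP.

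## 1 Introduction

We are concerned with the cost of verifying constraint qualifications for the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & g(x)\le 0,\quad h(x)=0,\\ & 0\le H(x)\perp G(x)\ge 0,\end{array}\tag{1}$$

where $x\in\mathbb R^n$, all functions are continuously differentiable, and $H$ and $G$ have $m$ components.

Minimizers of (1) are M-stationary under suitable CQs, such as MPEC-GMFCQ [22] or MPEC-RCPLD [10]. Extending the cone-continuity property (CCP) of nonlinear programming [2], Ramos [16] introduced the sequential optimality condition MPEC-AKKT and the CQ MPEC-CCP. He proved that MPEC-CCP holds exactly when MPEC-AKKT implies M-stationarity for every objective, and he used it to weaken the hypotheses of several convergence theorems. Related conditions were developed under the name AM-regularity in [1, 14], and directional weakenings in [4].

Two improvements of these results suggest themselves. One may look for an equivalent form of MPEC-CCP that can be checked index set by index set, as MPEC-RCPLD can. One may also look for a weaker and simpler condition that still yields M-stationarity. We prove lower bounds that limit both.

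Hardness results are classical for local optimality [15] and for matrix classes in complementarity theory [7]. The validity of four classical CQs in generic four-parameter families is classified in [11]. We know of no earlier work on the complexity of MPEC-CCP.

We classify that complexity for polynomial constraints with integer coefficients. In the table, $\forall\mathbb R\exists\mathbb B$ is the class defined by a universal real quantifier followed by an existential Boolean one (Definition 2.2). It contains both $\Pi_2^p$ and the universal theory of the reals.

| Non-affine constraint functions | Deciding MPEC-CCP at a given point |
|---|---|
| none | always true |
| at most $J$ quadratic ones, $J\ge1$ fixed | $\Pi_2^p$-complete |
| any number of quadratic ones | $\forall\mathbb R\exists\mathbb B$-complete |
| one cubic | $\forall\mathbb R\exists\mathbb B$-complete |
| any number, of any degree | $\forall\mathbb R\exists\mathbb B$-complete |

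By contrast, CCP for a nonlinear program with one quadratic constraint and otherwise affine data is decidable in polynomial time, and MPEC-RCPLD is in coNP. The difference arises because a limit of approximate multiplier rules with one sign pattern may be represented by an exact multiplier with any other pattern.

The reductions also show that weakening MPEC-CCP does not remove the difficulty. In the negative instances for $\Pi_2^p$, a global minimizer fails to be M-stationary. In the cubic negative instances for $\forall\mathbb R\exists\mathbb B$, exact KKT points of the relaxation of Kanzow and Schwartz [13] converge to a point that is not M-stationary.

We borrow three standard devices: the simulation of infinitesimals by repeated squaring [5, 12, 17], small rational witnesses for linear sentences [19], and the linearization of products with binary variables [9].

Section 2 fixes the notation and the computational model. Section 3 contains the covering construction. The classification is proved in Section 4, and Section 5 treats the relaxation method. Section 6 concludes.

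## 2 Preliminaries and basic assumptions

We write $\limsup$ for the Painlevé–Kuratowski outer limit and $\operatorname{cone}$ for the set of nonnegative linear combinations. The feasible point under study is always the origin.

### 2.1 The cone-continuity property

As in [16], the constraints of (1) are written as $F(x)\in\Lambda$, where $F$ lists $g$, $h$ and the pairs $(-H_i,-G_i)$. We call $F$ a *system*. A pair $(F_1,F_2)=(-H_i,-G_i)$ is feasible iff $\max\{F_1,F_2\}=0$.

Let $N$ be the limiting normal cone to $\Lambda$ at $F(0)$. A multiplier $\gamma$ belongs to $N$ iff it vanishes on inactive functions, is nonnegative on inequalities, and on each bi-active pair takes a value in

$$\mathcal M:=(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R)\cup\mathbb R^2_+ .$$

Choosing one of these three sets for each bi-active pair gives a polyhedral cone $P\subset N$, which we call a *piece*. Put

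$$A:=\nabla F(0),\qquad K:=A^\top N,\qquad K^\infty:=\limsup_{x\to0}\nabla F(x)^\top N .$$

The cone $K$ is the union of the finitely many polyhedral cones $A^\top P$, so it is closed. The origin is M-stationary iff $-\nabla f(0)\in K$. Normal cones to $\Lambda$ at points near $F(0)$ are contained in $N$, so [16, Definition 3.3] takes the following form.

**Definition 2.1.** *MPEC-CCP* holds if $K^\infty\subset K$. We say that *piecewise CCP* holds if $\limsup_{x\to0}\nabla F(x)^\top P\subset A^\top P$ for every piece $P$.

Piecewise CCP implies MPEC-CCP, and both reduce to CCP when $m=0$. The next lemma is immediate from the definition of $\mathcal M$ and will be used throughout.

**Lemma 2.1.** *Let $(u,v)\in\mathcal M$ and $u+v=c$. Then $|u|+|v|=|c|$. If $c\ge0$, then $u,v\in[0,c]$. If $c\le0$, then one of $u,v$ equals $c$ and the other is zero.*

### 2.2 Decision problems

Polynomials have integer coefficients and are given as lists of monomials, with coefficients in binary and exponents in unary. Reductions are polynomial-time many-one reductions. Deciding sentences

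$$\forall\xi\in\{0,1\}^a\ \exists b\in\{0,1\}^{c}:\ \Phi(\xi,b),\qquad \Phi\text{ in conjunctive normal form},\tag{2}$$

is $\Pi_2^p$-complete [20, 21].

**Definition 2.2.** The class $\forall\mathbb R\exists\mathbb B$ consists of the problems that reduce to deciding sentences

$$\forall\xi\in\mathbb R^a\ \exists b\in\{0,1\}^{c}:\ \Phi(\xi,b),\tag{3}$$

where $\Phi$ is a Boolean combination of polynomial inequalities encoded as above.

Boolean quantifiers of this kind are known in real complexity theory as digital nondeterminism [8]. Taking $c=0$ gives the usual class $\forall\mathbb R$. Restricting $\xi$ by $\xi_i^2=\xi_i$ shows that $\Pi_2^p\subset\forall\mathbb R\exists\mathbb B$.

**Lemma 2.2.** *There is a constant $c_0$ with the following property. Let $\Theta(\varepsilon)$ be a prenex formula over $\mathbb R$ of length $L\ge2$, with one free variable and at most three quantifier blocks. Then the truth value of $\Theta(\varepsilon)$ is constant for $0<\varepsilon\le2^{-2^\kappa}$, where $\kappa=L^{c_0}$.*

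*Proof.* By quantifier elimination [3, Theorem 14.16], $\Theta$ is equivalent to a Boolean combination of sign conditions on univariate integer polynomials whose coefficients have $2^{L^{O(1)}}$ bits. By Cauchy's bound, the nonzero ones among them have no root in the stated interval when $c_0$ is a large enough integer. □

The number $2^{-2^\kappa}$ is the value of $\varepsilon_\kappa$ in the system $2\varepsilon_0=1$, $\varepsilon_{i+1}=\varepsilon_i^2$. It can therefore be used in formulas of polynomial length.

We also use that every solvable system of linear inequalities has a *basic solution*. This is a solution obtained by selecting a nonsingular square submatrix, treating its rows as equations, and setting the unknowns outside its columns to zero. Such a point exists on every minimal face [18].

## 3 MPEC-CCP as a covering problem

In this section we show that MPEC-CCP can compare two cones that are chosen independently of each other.

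**Definition 3.1.** A cone $U\subset\mathbb R^d$ is *representable* if it is a coordinate projection of the solution set of finitely many conditions $\ell=0$, $\ell\ge0$ and $0\le\ell\perp\ell'\ge0$, where $\ell,\ell'$ are linear forms with integer coefficients.

**Theorem 3.1.** *Let $U\subset\mathbb R^d$ be representable. Let $\psi_1,\dots,\psi_J:\mathbb R^d\to\mathbb R$ be continuously differentiable, with $\psi_j(0)=0$ and $\nabla\psi_j(0)=0$, and put*

$$D:=\limsup_{y\to0}\ \operatorname{cone}\{\nabla\psi_1(y),\dots,\nabla\psi_J(y)\}.$$

*There is a system $F$ for which MPEC-CCP holds if and only if $D\subset U$. Each $\psi_j$ is added to one component of $F$. Apart from these terms, $F$ is linear and is computable in polynomial time from $J$ (in unary) and the representation of $U$.*

*Proof.* We first normalize the representation. Introduce nonnegative variables for the two sides of each complementarity condition and for the slack of each inequality. Write every original variable as a difference of nonnegative ones. Give each nonnegative variable without a complementary partner a new partner that occurs nowhere else. Then $U=\{y:(y,0)\in\widetilde U\}$ for a cone of the form

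$$\widetilde U=\Big\{\sum_{i=1}^{2r}v_ic_i:\ v\ge0,\ v_kv_{r+k}=0\ (k=1,\dots,r)\Big\},\tag{4}$$

where the additional coordinates record the linear equations. If the $\psi_j$ are taken to be independent of these coordinates, then $D$ becomes $D\times\{0\}$. We may therefore assume that $U$ itself has the form (4). By appending a pair of zero vectors, we may also assume that $c_r=c_{2r}=0$.

The variables of $F$ are $\sigma$, $s_1,\dots,s_r$, $z_0,\dots,z_{2r}$ and $\zeta_1,\dots,\zeta_J$, which we call *internal*, together with $w\in\mathbb R$ and $y\in\mathbb R^d$. The constraints, with their multipliers on the right, are

$$\begin{array}{ll}
\sigma\le0, & \lambda,\\[2pt]
\max\big\{\sigma-\sum_{i=1}^{2r}z_i+\sum_j\zeta_j,\ \ \sigma-\sum_ks_k+z_0\big\}=0, & (\alpha_0,\beta_0),\\[2pt]
\max\{s_k+z_k,\ s_k+z_{r+k}\}=0\quad(1\le k\le r), & (\alpha_k,\alpha_{r+k}),\\[2pt]
\max\{z_0,\ z_0-w\}=0, & (u_0,v_0),\\[2pt]
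\max\{z_i,\ z_i+w+\langle c_i,y\rangle\}=0\quad(1\le i\le2r), & (u_i,v_i),\\[2pt]
\max\{\zeta_j,\ \zeta_j+\psi_j(y)\}=0\quad(1\le j\le J), & (\pi_j,\tau_j).
\end{array}\tag{5}$$

All functions vanish at the origin. Hence $\gamma\in N$ means that $\lambda\ge0$ and that every pair lies in $\mathcal M$. The components of $\omega=\nabla F(x)^\top\gamma$ are

$$\begin{aligned}
\omega_\sigma&=\lambda+\alpha_0+\beta_0, & \omega_{s_k}&=\alpha_k+\alpha_{r+k}-\beta_0,\\
\omega_{z_0}&=u_0+v_0+\beta_0, & \omega_{z_i}&=u_i+v_i+\alpha_i-\alpha_0\quad(i\ge1),\\
\omega_{\zeta_j}&=\pi_j+\tau_j+\alpha_0, & \omega_w&=\textstyle\sum_{i\ge1}v_i-v_0,\\
\omega_y&=\textstyle\sum_{i\ge1}v_ic_i+\sum_j\tau_j\nabla\psi_j(y).
\end{aligned}\tag{6}$$

Write $\omega=(\omega_I,\omega_w,\omega_y)$, where $\omega_I$ collects the internal components. We prove four claims.

**(a) If $\omega_y\in U$, then $\omega\in K$.** Represent $\omega_y$ by a vector $v$ as in (4). Since $c_r=c_{2r}=0$, we may take $v_r=|\omega_w|$ and $v_{2r}=0$. Then $v_0:=\sum_{i\ge1}v_i-\omega_w$ is nonnegative.

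For $T>0$, set $\alpha_0=0$, $\beta_0=-T$ and $\tau=0$. In each set $\{k,r+k\}$, choose an index $i$ with $v_i=0$ and put $\alpha_i=0$. Call the other index *selected*, and give it the value $\alpha_i=\omega_{s_k}-T$. Determine $\lambda$, the $u_i$ and the $\pi_j$ from (6).

For large $T$, the numbers $\lambda$, $u_0$ and $u_i$ for selected $i$ are positive. Every pair is then nonnegative or has a zero entry. Thus $\gamma\in N$ and $A^\top\gamma=\omega$.

**(b) If $(0,0,\omega_y)\in K$, then $\omega_y\in U$.** Here $\alpha_0+\beta_0=-\lambda\le0$, so Lemma 2.1 leaves two cases.

Suppose that $(\alpha_0,\beta_0)=(0,-\lambda)$. For each $k$, one of $\alpha_k,\alpha_{r+k}$ equals $-\lambda$ and the other is zero. From $u_i+v_i=-\alpha_i$ we get $0\le v_i\le-\alpha_i$ for $i\ge1$. Hence $v$ satisfies the conditions in (4), and $\omega_y\in U$.

Suppose that $(\alpha_0,\beta_0)=(-\lambda,0)$. Then $v_0=0$, and $\alpha_i=0$ for $i\ge1$. From $u_i+v_i=-\lambda$ we get $v_i\le0$. Since $\omega_w=0$, all $v_i$ vanish, and $\omega_y=0\in U$.

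**(c) $\{0\}\times\{0\}\times D\subset K^\infty$.** Given $\tau\ge0$, put

$$\lambda=\sum_j\tau_j,\qquad \alpha_0=u_1=\dots=u_{2r}=-\lambda,\qquad \pi_j=\lambda-\tau_j,\tag{7}$$

and let all remaining multipliers vanish. Then $\gamma\in N$ and $\nabla F(x)^\top\gamma=(0,0,\sum_j\tau_j\nabla\psi_j(y))$. The claim follows by taking limits.

**(d) If $\omega\in K^\infty$, then $\omega\in K$ or $\omega_y\in D$.** Let $x^\nu\to0$, $\gamma^\nu\in N$ and $\nabla F(x^\nu)^\top\gamma^\nu\to\omega$. All the expressions in (6) are bounded along this sequence.

If $\alpha_0^\nu$ has a bounded subsequence, then $\tau^\nu$ is bounded along it by Lemma 2.1. Hence $A^\top\gamma^\nu\to\omega$ along that subsequence, and $\omega\in K$ because $K$ is closed.

Otherwise $|\alpha_0^\nu|\to\infty$. Whenever $\alpha_0^\nu>0$ we have $\beta_0^\nu\ge0$, so the $\sigma$-component bounds $\alpha_0^\nu$ from above. Therefore $\alpha_0^\nu\to-\infty$, and $\beta_0^\nu=0$ for large $\nu$. By Lemma 2.1, $v_0^\nu$ and $\alpha_1^\nu,\dots,\alpha_{2r}^\nu$ are bounded.

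It follows that $u_i^\nu+v_i^\nu\to-\infty$ for $i\ge1$. For large $\nu$, each such $v_i^\nu$ is either zero or equal to this sum. Since the $w$-component is bounded, $v_1^\nu=\dots=v_{2r}^\nu=0$ for large $\nu$. Finally, $\pi_j^\nu+\tau_j^\nu\to+\infty$ gives $\tau_j^\nu\ge0$. Thus $\omega_y\in D$.

If $D\subset U$, then (d) and (a) give $K^\infty\subset K$. If $K^\infty\subset K$, then (c) and (b) give $D\subset U$. □

*Remark 1.* System (5) has a single inequality. Read from the bottom up, its complementarity constraints determine the internal variables uniquely as locally Lipschitz functions of $(w,y)$. The construction therefore does not rely on multiple equilibria.

**Example 3.1** (MPEC-CCP contains the recognition of Q-matrices). An integer matrix $M\in\mathbb Z^{d\times d}$ is a Q-matrix [6] iff the cone $U=\{v-Mv':0\le v\perp v'\ge0\}$ equals $\mathbb R^d$. Take $J=1$ and $\psi(y)=-\|y\|^2$, so that $D=\mathbb R^d$. Then (5) satisfies MPEC-CCP iff $M$ is a Q-matrix.

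These systems are MPEC-pseudonormal [16, Definition 4.5] for every $M$. Indeed, $\gamma\in N$ and $A^\top\gamma=0$ imply $\alpha_0\le0$, hence $\tau\ge0$ and $\langle\gamma,F(x)\rangle=-\tau\|y\|^2\le0$.

**Example 3.2** (The limit of one piece may need exponentially many pieces). Take $M=I$ above. Then $m=3d+6$ and MPEC-CCP holds. The multipliers (7) all lie in one piece $P_0$, so $\limsup_{x\to0}\nabla F(x)^\top P_0$ contains $\{0\}\times\{0\}\times\mathbb R^d$.

A piece $P$ allows at most one prescribed entry of each pair $(\alpha_k,\alpha_{r+k})$ to be negative. By the proof of (b), $A^\top P$ meets this subspace inside a single orthant. Hence at least $2^d$ cones $A^\top P$ are needed to cover the limit of $P_0$.

## 4 The complexity of old and new MPEC-CQs

By a *CQ for M-stationarity* we mean a property of systems which ensures that the origin is M-stationary whenever it is a local minimizer of (1).

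### 4.1 A bounded number of quadratic constraints

**Theorem 4.1.** *Every CQ for M-stationarity that is implied by MPEC-CCP is $\Pi_2^p$-hard to decide, even for systems that are linear except for one convex quadratic inequality. In particular, this holds for MPEC-CCP.*

*Proof.* Take a sentence (2) with $r=a+c$ variables, the universal ones first. Number the positive and negative literals of variable $k$ by $k$ and $r+k$. Regard each clause $\Gamma_l$ as a set of literals.

We define a linear system $F(x)=Ax$ by specifying $A^\top$. It has inequalities with multipliers $s$ and $\mu_l$, a pair with multipliers $(\alpha_k,\alpha_{r+k})$ for each variable, and a pair with multipliers $(u_i,v_i)$ for each literal $i$ of a universal variable. The components of $A^\top\gamma$ are

$$\omega_k=\alpha_k+\alpha_{r+k}+2s,\qquad \omega'_i=u_i+v_i+\alpha_i,\qquad \omega''_l=\mu_l+s+\sum_{i\in\Gamma_l}\alpha_i,$$

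together with $\theta_k=v_k-v_{r+k}$ for $k\le a$. We claim that $K=\mathbb R^n$ iff the sentence is true.

Suppose that it is true, and prescribe $(\omega,\omega',\omega'',\theta)$. Put $\xi_k=1$ iff $\theta_k\ge0$, and extend $\xi$ to a satisfying assignment. For the true literal $i$ of variable $k$, put $\alpha_i=\omega_k-2s$ and, if $k\le a$, $v_i=|\theta_k|$. For false literals, let these multipliers vanish. Solve the equations for $u_i$ and $\mu_l$. For large $s$, every $\mu_l$ is positive, and so is $u_i$ whenever $i$ is true. Hence $\gamma\in N$.

Conversely, let $K=\mathbb R^n$ and fix $\xi$. Choose $\gamma\in N$ with $\omega=\omega'=\omega''=0$ and $\theta_k=2\xi_k-1$. We may assume that $a\ge1$. Then $s>0$, since otherwise Lemma 2.1 gives $\alpha=0$, $v=0$ and $\theta=0$.

Each pair $(\alpha_k,\alpha_{r+k})$ thus has one entry $-2s$ and one entry zero. Declare a literal true if its entry is $-2s$. Since $\omega''_l=0$, every clause contains a true literal. Since $0\le v_i\le-\alpha_i$, the signs of $\theta$ show that this assignment extends $\xi$. The claim is proved.

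Now add the inequality $\|x\|^2\le0$. This leaves $K$ unchanged and makes the origin the only feasible point. If the sentence is true, then $K=\mathbb R^n$, so MPEC-CCP holds and so does the given CQ. If it is false, choose $e\notin K$. The origin minimizes $-\langle e,x\rangle$ and is not M-stationary, so the CQ fails. The last assertion follows because MPEC-CCP is a CQ for M-stationarity [16, Corollary 3.8]. □

**Theorem 4.2.** *Fix $J\ge1$. For systems that are affine except for at most $J$ quadratic functions, deciding MPEC-CCP is $\Pi_2^p$-complete.*

*Proof.* By Theorem 4.1, it remains to give a certificate of failure that has polynomial size and can be checked in coNP.

Let $\omega\notin K$ belong to $\limsup_{x\to0}\nabla F(x)^\top P$ for a piece $P$. Each cone $A^\top P'$ is described by inequalities whose individual sizes are polynomially bounded [18, Theorem 10.2]. Collect all their linear forms, together with the coordinate forms.

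Consider the vectors on which each of these forms either vanishes or has the same sign as at $\omega$. They form a pointed polyhedral cone, and by Cramer's rule its extreme rays have integer generators of polynomial size. By Carathéodory's theorem, $\omega=\sum_i\theta_ie_i$ for at most $n$ such generators $e_i$, with all $\theta_i>0$. Every combination of these $e_i$ with positive coefficients has the same signs as $\omega$. Consequently:

1. no combination of the $e_i$ with positive coefficients lies in $K$;
2. some such combination lies in $\limsup_{x\to0}\nabla F(x)^\top P$.

Conversely, these two statements imply that MPEC-CCP fails. Statement 1 is in coNP, since for each piece it is decided by a linear program. We show that statement 2 is in NP.

Number the quadratic functions first, and let $Q_j$ be their Hessians. For parameters $\eta,\varepsilon>0$ and $\tau\in\mathbb R^J$, consider the following linear system in $(\theta,x,\gamma)$:

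$$\begin{gathered}\eta\le\theta_i\le1,\qquad \|x\|_\infty\le\varepsilon,\qquad \gamma\in P,\qquad \gamma_j=\tau_j\ \text{ for quadratic }F_j,\\ \Big\|\sum_i\theta_ie_i-A^\top\gamma-\sum_j\tau_jQ_jx\Big\|_\infty\le\varepsilon .\end{gathered}\tag{8}$$

By scaling and compactness, statement 2 holds iff there is $\eta>0$ such that, for arbitrarily small $\varepsilon$, system (8) is solvable for some $\tau$. Along a subsequence of these values of $\varepsilon$, one choice of rows and columns gives a basic solution. We add that choice to the certificate.

The corresponding candidate solution consists of quotients of determinants. These are polynomials in the $J+2$ parameters, and since $J$ is fixed they can be computed in polynomial time by interpolation. It remains to check the sentence

$$\exists\eta>0\ \forall\varepsilon'>0\ \exists\varepsilon\in(0,\varepsilon')\ \exists\tau:\ \text{the submatrix is nonsingular and the candidate solves (8)}.$$

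It has $J+3$ real variables. Sentences in a fixed number of real variables are decidable in polynomial time [3, Theorem 14.14]. □

### 4.2 General polynomial constraints

For the lower bound we turn (3) into the question of whether a representable cone contains all rank-one matrices.

**Lemma 4.3.** *Let $\Phi(y,b)$ be built by conjunction and disjunction from atoms $L(y,b)\le0$, where each $L$ is a polynomial that is linear and homogeneous in $y$. Then $\{y:\exists b\in\{0,1\}^c\ \Phi(y,b)\}$ is representable, and a representation is computable in polynomial time.*

*Proof.* Introduce a variable $s$ with $|y_i|\le s$ for all $i$. A *bit* is a variable $\eta$ subject to $0\le\eta\perp s-\eta\ge0$. When $s>0$, it encodes the value $\eta/s\in\{0,1\}$. If $|z|\le s$, the inequalities

$$|z'|\le\eta,\qquad |z-z'|\le s-\eta$$

then say that $z'=(\eta/s)z$. Using one bit for each $b_j$ and repeating this device, we express each $L(y,b)$ as a linear form in variables bounded by $s$.

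Attach a further bit to every node of $\Phi$, and require the bit at the root to equal $s$. The bit of a conjunction must not exceed the bit of either child. The bit of a disjunction must not exceed the sum of the bits of its children. For an atom with bit $\eta$, require $L\le C(s-\eta)$, where $C$ is the sum of the absolute values of the coefficients of $L$.

For $y\ne0$ we have $s>0$, and the resulting conditions are solvable iff $\Phi(y,b)$ holds for some $b$. For $y=0$ both statements are true. □

**Proposition 4.4.** *From a sentence (3) one can compute in polynomial time a representable cone $U_0\subset\mathbb R^{l\times l}$ such that the sentence is true if and only if $U_0$ contains every matrix of rank at most one.*

*Proof.* Write the negation of (3) as $\exists\xi\,\forall b\ \Psi(\xi,b)$, where $\Psi$ is built by conjunction and disjunction from atoms $p>0$ and $p\ge0$. We transform this statement in four steps, each of which preserves its truth value. Added conditions are conjoined with $\Psi$, and an equation counts as two weak atoms. In applying Lemma 2.2, we treat $b$ as a block of real variables restricted by $b_j^2=b_j$.

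*Step 1: degree two and boundedness.* Introduce a variable $z_\mu$ for the monomial $\mu=1$, for each $\xi_i$, for each monomial in $\xi$ occurring in $\Psi$, and for the partial products used to build these monomials. Impose $z_1>0$ and the corresponding equations $z_1z_{\mu\xi_i}=z_\mu z_{\xi_i}$. Their solutions are exactly the positive multiples of the vectors of monomial values.

The original atoms become linear and homogeneous in $z$, so we may add the bounds $-1\le z_\mu\le1$. All atoms now have degree at most two in $z$.

*Step 2: weak atoms only.* Replace each atom $p>0$ by $p\ge\Delta$. If the statement was false, it remains false for every $\Delta>0$. If it was true, it remains true for all small $\Delta>0$, because $b$ takes finitely many values. By Lemma 2.2 we may fix $\Delta=2^{-2^\kappa}$ with $\kappa$ polynomially bounded.

Define $\Delta$ by repeated squaring, and include the new variables, with the same bounds, in $z$. Then introduce a copy $z'$, add the equations $z'=z$, and replace each product $z_iz_j$ by $z_iz'_j$. Every atom is now weak, affine in $z$, and affine in $z'$.

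*Step 3: strict atoms only.* Replace each atom $p\ge0$ by $p+\delta>0$. If the statement was true, it remains true for every $\delta>0$.

Conversely, suppose that the relaxed statement has witnesses for a sequence $\delta\downarrow0$. They are bounded, so we may assume that they converge. For each $b$, an atom that fails at the limit eventually fails in its relaxed form. Since $\Psi$ uses only conjunction and disjunction, the limit is a witness of the unrelaxed statement. By Lemma 2.2, a false statement therefore remains false for all $0<\delta\le2^{-2^{\kappa'}}$, with $\kappa'$ polynomially bounded.

Add the solvable conditions

$$0<2\delta_0<1,\quad 0<2\delta'_0<1,\qquad 0<\delta_{i+1}<\delta_i\delta'_i,\quad 0<\delta'_{i+1}<\delta_i\delta'_i\quad(0\le i<\kappa'),$$

and use $\delta=\delta_{\kappa'}$, which they force below $2^{-2^{\kappa'}}$. Include the $\delta_i$ in $z$ and the $\delta'_i$ in $z'$.

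*Step 4: rank-one matrices.* Every atom now reads $L(Y,b)>0$, where $Y=(1,z)(1,z')^\top$ and $L$ is linear and homogeneous in $Y$. The positive multiples of these matrices are exactly the rank-one matrices with $Y_{00}>0$.

Add the atom $Y_{00}>0$ and call the resulting formula $\Psi'$. Then (3) is false iff some matrix $Y$ of rank at most one satisfies $\Psi'(Y,b)$ for all $b$. The cone $U_0:=\{Y:\exists b\ \neg\Psi'(Y,b)\}$ has the required property, and it is representable by Lemma 4.3. □

**Theorem 4.5.** *Deciding MPEC-CCP for polynomial systems is $\forall\mathbb R\exists\mathbb B$-complete. It remains so for systems of degree two, and for systems that are linear except for one cubic function.*

*Proof. Hardness.* Take $U_0$ from Proposition 4.4. For the cubic case, let $y=(Y,p,q)\in\mathbb R^{l\times l}\times\mathbb R^l\times\mathbb R^l$ and

$$\psi(y)=p^\top Yq,\qquad U=U_0\times\mathbb R^l\times\mathbb R^l .\tag{9}$$

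Then $\nabla\psi(y)=(pq^\top,Yq,Y^\top p)$, so the first block of every element of $D$ has rank at most one. Every such matrix occurs, since $\varepsilon^{-2}\nabla\psi(0,\varepsilon p,\varepsilon q)=(pq^\top,0,0)$. Hence $D\subset U$ iff (3) is true, and Theorem 3.1 gives the reduction.

For degree two, let $y=(Y,q)$ and $U=U_0\times\mathbb R^l$, and use the $2l$ functions $\pm(Yq)_i$. The nonnegative combinations of their gradients are the vectors $(pq^\top,Y^\top p)$ with $p\in\mathbb R^l$. Taking $Y=0$ and replacing $(p,q)$ by $(p/\varepsilon,\varepsilon q)$, we again see that the first blocks of $D$ are exactly the matrices of rank at most one.

*Membership.* Let $\Theta(\eta,\varepsilon)$ be the following statement:

> For all $x$, $\gamma\in N$ and $\omega=\nabla F(x)^\top\gamma$ with $\|x\|_\infty\le\varepsilon$ and $\|\omega\|_\infty\le1$, there is $\gamma'\in N$ with $\|\omega-A^\top\gamma'\|_\infty\le\eta$.

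Since $K$ is a closed cone, scaling and compactness show that MPEC-CCP holds iff for every $\eta>0$ there is $\varepsilon>0$ with $\Theta(\eta,\varepsilon)$. The statement $\Theta$ is preserved when $\eta$ increases or $\varepsilon$ decreases.

Apply Lemma 2.2 first to the formula $\exists\varepsilon>0\ \Theta(\eta,\varepsilon)$, which yields a value $\bar\eta$. Then apply it to $\Theta(\bar\eta,\varepsilon)$, with $\bar\eta$ defined by repeated squaring, which yields $\bar\varepsilon$. Thus MPEC-CCP is equivalent to $\Theta(\bar\eta,\bar\varepsilon)$. Both constants can be defined within the universal block by polynomially many equations.

It remains to replace $\gamma'$ by Boolean variables. On a fixed piece, the condition on $\gamma'$ is a linear system with an integer matrix and a right-hand side linear in $(\omega,\bar\eta)$. If it is solvable, it has a basic solution $\gamma'=B(\omega,\bar\eta)/\rho$. Here $B$ is an integer matrix and $\rho$ is a positive integer, and their sizes have a polynomial bound independent of $\omega$. Encoding $B$ and $\rho$ by bits, we require

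$$\rho\ge1,\qquad B(\omega,\bar\eta)\in N,\qquad \|\rho\omega-A^\top B(\omega,\bar\eta)\|_\infty\le\rho\bar\eta .$$

This is a Boolean combination of inequalities of degree at most two. We have obtained a sentence (3) of polynomial length. □

### 4.3 CCP, MPEC-GMFCQ and MPEC-RCPLD

For comparison, we record upper bounds for conditions that never compare different pieces.

**Proposition 4.6.** *For polynomial systems the following hold.*

1. *MPEC-GMFCQ and MPEC-RCPLD are in coNP.*
2. *Piecewise CCP is in $\forall\mathbb R$. For the systems of Theorem 4.2 it is in coNP.*
3. *If $m=0$ and all functions are affine except for one quadratic function, CCP is decidable in polynomial time.*

*Proof.* (1) MPEC-GMFCQ fails iff some piece contains $\gamma\ne0$ with $A^\top\gamma=0$, and such a $\gamma$ can be chosen of polynomial size. A failure of MPEC-RCPLD [10] is certified by index sets, possibly such a multiplier, and a minor of $\nabla F(x)$ that does not vanish identically near the origin. A nonzero polynomial of degree at most $\delta$ is nonzero at some point of $\{0,\dots,\delta\}^n$, and this point completes the certificate.

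(2) In the statement $\Theta$ above, let the universal block also choose a piece $P$, and require $\gamma,\gamma'\in P$. By linear programming duality, $\gamma'$ exists iff $\langle\omega,e\rangle\le\eta$ for all $e$ with $\|e\|_1\le1$ and $Ae\in P^\circ$. The resulting sentence is universal. For the second assertion, replace $K$ by $A^\top P$ in the proof of Theorem 4.2. Statement 1 of that proof is then decided by one linear program.

(3) Here $N$ is polyhedral and $\nabla F(x)^\top\gamma=A^\top\gamma+\gamma_1Qx$. Suppose that some $\bar\gamma\in N$ has $A^\top\bar\gamma=0$ and $\bar\gamma_1\ne0$. The multipliers $\gamma+\nu\bar\gamma$ at the points $x/\nu$ show that $K^\infty\supset K+\operatorname{range}Q$. The reverse inclusion holds because this cone is closed.

If no such $\bar\gamma$ exists, then $\gamma_1^\nu$ is bounded along every sequence defining an element of $K^\infty$. Otherwise, division by $|\gamma_1^\nu|$ and closedness of $\{(A^\top\gamma,\gamma_1):\gamma\in N\}$ would produce $\bar\gamma$. Hence $K^\infty=K$. Both the existence of $\bar\gamma$ and the inclusion $\operatorname{range}Q\subset K$ are decided by linear programming. □

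*Remark 2.* Theorem 4.1 shows that, unless $\Sigma_2^p=\Pi_2^p$, no CQ for M-stationarity implied by MPEC-CCP belongs to $\Sigma_2^p$. This excludes every condition of the form "a polynomial-time test holds for each choice of index sets". Similarly, unless $\Pi_2^p\subset\forall\mathbb R$, no polynomial-time reformulation as a nonlinear program with polynomial data turns MPEC-CCP into an equivalent instance of CCP.

## 5 Algorithmic consequences

A particular method generates only some of the MPEC-AKKT sequences, so its convergence theorem might hold under an assumption weaker and simpler than MPEC-CCP. We examine this for the relaxation $NLP^{KS}(t)$ of Kanzow and Schwartz [13]. It replaces each complementarity constraint by $H_i\ge0$, $G_i\ge0$ and $\Phi_i^{KS}\le0$, where

$$\Phi_i^{KS}=\begin{cases}(H_i-t)(G_i-t)&\text{if }H_i+G_i\ge2t,\\ -\tfrac12\big((H_i-t)^2+(G_i-t)^2\big)&\text{otherwise.}\end{cases}$$

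**Definition 5.1.** A system is *KS-regular* if, for every linear objective, the origin is M-stationary whenever it is a limit of KKT points of $NLP^{KS}(t_\nu)$ with $t_\nu\downarrow0$.

By [16, Theorem 5.5], MPEC-CCP implies KS-regularity. So does any assumption on the constraints that can replace MPEC-CCP in that theorem.

**Theorem 5.1.** *Every property of systems that is implied by MPEC-CCP and implies KS-regularity is $\forall\mathbb R\exists\mathbb B$-hard to decide, even for systems that are linear except for one cubic function.*

*Proof.* Use the system (5) built from (9). If the sentence (3) is true, MPEC-CCP holds. We show that KS-regularity fails if it is false.

In that case some matrix $pq^\top$ lies outside $U_0$, and it is nonzero because $0\in U_0$. Put $y^0=(pq^\top,p,q)$, padded with zeros in the coordinates added in (4). Then $\psi(y^0)=\|p\|^2\|q\|^2>0$ and $\nabla\psi(y^0)\notin U$. Let $f(x)=-\langle\nabla\psi(y^0),y\rangle$. By claim (b) in the proof of Theorem 3.1, the origin is not M-stationary.

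Given $t>0$, choose $\varepsilon>0$ with $\varepsilon^3\psi(y^0)=(2r+1)t$. Define $x(t)$ by

$$\begin{gathered}y=\varepsilon y^0,\qquad w=z_0=-t-\max_i|\langle c_i,y\rangle|,\qquad \zeta=-\psi(y),\\ \sigma=0,\qquad s_k=t\ \ (1\le k\le r),\qquad z_i=-t\ \ (1\le i\le2r).\end{gathered}$$

Then $x(t)\to0$ as $t\downarrow0$. The values of $(H,G)$ for the five kinds of pairs in (5) are, in order,

$$(t,\ rt-w),\qquad(0,0),\qquad(-w,0),\qquad(t,\ t-w-\langle c_i,y\rangle),\qquad(\psi(y),0).\tag{10}$$

All entries are nonnegative, and each pair has an entry at most $t$. So $x(t)$ is feasible for $NLP^{KS}(t)$.

Take the multiplier $\gamma$ in (7) with $\tau=\lambda=\varepsilon^{-2}$. Since $\nabla\psi$ is homogeneous of degree two, $\nabla f+\nabla F(x(t))^\top\gamma=0$.

The positive entries $\lambda$ and $\tau$ of $\gamma$ belong to the active constraints $\sigma\le0$ and $G\ge0$ of the last pair. Its remaining nonzero entries contribute $\lambda\nabla H$ for the pairs of the first and fourth kinds. For these pairs $H=t$ and $G\ge2t$, so $\Phi^{KS}=0$ and $\nabla\Phi^{KS}=(G-t)\nabla H$. The positive multiplier $\lambda/(G-t)$ of $\Phi^{KS}\le0$ gives exactly this contribution. Hence $x(t)$ is a KKT point of $NLP^{KS}(t)$. □

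*Remark 3.* Each pair in (10) has an entry that is zero or at least $2t$. The points $x(t)$ therefore avoid the region excluded in [16, Theorem 5.6], with $c=1/2$. Since they are exact KKT points, Theorem 5.1 also applies to every weakening of MPEC-CCP that suffices for that inexact convergence theorem.

## 6 Conclusions

MPEC-CCP asks whether a limit cone is covered by a union of exponentially many polyhedral cones, and Theorem 3.1 shows that this question can encode very general covering problems. For polynomial data, deciding the property at a given point is $\Pi_2^p$-complete when the non-affine functions are a fixed positive number of quadratic ones. It is $\forall\mathbb R\exists\mathbb B$-complete as soon as one cubic function, or an unbounded number of quadratic ones, is allowed.

The first lower bound holds for every weaker CQ for M-stationarity. The second holds for every weaker condition that still guarantees M-stationary limits for the Kanzow–Schwartz relaxation. These are worst-case statements about degenerate systems, and they do not affect the use of stronger CQs that imply MPEC-CCP. They show that, unless the polynomial hierarchy collapses, a condition checkable in the manner of MPEC-RCPLD must give up some of the systems covered by the results of [16].
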